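\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\ESPREV}{\textsc{EspRev}}
\newcommand{\OPT}{\textsc{MyeRev}}
\newcommand{\asp}{\textsc{ASP}}
\newcommand{\esp}{\textsc{ESP}}

\begin{document}
\title{Separating Eager Second Price Auctions from the Revenue Optimal Auction without Virtual Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much auction theory does it take to show that personalized reserve prices fall short of the optimal revenue? Ma and Sivan proved that, for a single item and i.i.d.\ buyers with a possibly irregular distribution, the second price auction with eager personalized reserves (\esp) earns less than a $0.778$ fraction of the optimal revenue in the worst case. Their proof irons a revenue curve, applies Myerson's virtual surplus formula, and minimizes a ratio numerically. We give a short elementary proof of the same theorem on a reparametrization of their distributions. It compares \esp\ with a posted price sale that the seller may cancel, whose revenue is found by counting the buyers with positive value. No result from auction theory is needed. The bound obtained is $(4-\ln 3)/(4-2e^{-2})<0.778$.
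\end{abstract}

\section{Introduction}
A seller has one item, and $n$ buyers have independent private values for it. Let \OPT\ be the largest expected revenue of a truthful, individually rational mechanism; this is the revenue of the auction of \citet{M81}. A common simpler alternative is the second price auction with \emph{eager personalized reserves} (\esp). It fixes a reserve for each buyer and discards every bid below its own reserve. The highest remaining bidder, if there is one, wins and pays the larger of her reserve and the best other remaining bid (zero if there is none). We write \ESPREV\ for its expected revenue under the best reserves, and \asp\ for the special case of a single anonymous reserve. The following is known about the ratio $\ESPREV/\OPT$:
\begin{itemize}
\item for i.i.d.\ regular distributions it equals $1$, and an anonymous reserve suffices \citep{M81};
\item for arbitrary independent distributions it is at least $0.662$ \citep{BGPPS18};
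\item for i.i.d.\ distributions that may be irregular it is at least $0.745$, by the posted price results of \citet{CHMS10} and \citet{CFHOV17}, and \citet{MS19} show that it can be smaller than $0.778$.
\end{itemize}

\paragraph{Our result.} We give a simpler proof of the upper bound of \citeauthor{MS19} (Theorem~\ref{thm:main}), without improving their constant. The only earlier proof that we know is theirs. It evaluates \OPT\ through ironed virtual values, estimates the revenue of \esp\ asymptotically, maximizes this estimate over the fraction of high reserves, and ends with a numerical search over two parameters.

Two changes shorten the argument. First, we bound \OPT\ from below by a mechanism that sells at a low price to the first interested buyer, and cancels that sale if a later buyer accepts a high price. This removes revenue curves, ironing and Myerson's theorem from the proof. Second, we send the high value to infinity while $n$ is still fixed. Both revenues then reduce to counts of buyers, and one use of $e^x\ge 1+x$ covers all reserves and all $n$.

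\paragraph{Corollary.} The same two lemmas recover the known fact that, for i.i.d.\ irregular distributions, \asp\ cannot guarantee more than half of \OPT\ \citep{H13,MS19}.

\paragraph{\esp\ vs a cancellable sale: the benefit of adaptivity.} In our instance, a buyer with positive value yields $3$ at the low price and, in expectation, $1$ at the high price. The low price can be collected only once. The high price is accepted so rarely that its yields add up across buyers. The cancellable sale therefore collects about $3$ from the first buyer with positive value and $1$ from each of the others. In contrast, \esp\ must decide in advance who gets a low reserve. That group may contain no buyer with positive value, or it may contain several, and either event can cost revenue.

\paragraph{Relation to earlier work.} The three-point distributions, and the union bound over pairs of high buyers in Lemma~\ref{lem:esp}, are due to \citet{MS19}. Our mechanism is a deterministic variant of the optimal auction with uniform tie-breaking that they describe. Sales that can be cancelled in favor of a later buyer are familiar from online advertising \citep{BHK09,CFMP09}. The constant $(4-\ln3)/(4-2e^{-2})$ is the value of the ratio of \citeauthor{MS19} at their parameters $\alpha=3$, $\beta=2$. It appears explicitly in \citet[Theorem~4.6]{BBP24}, who obtain it from three-point distributions as an upper bound for the i.i.d.\ prophet inequality.

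\section{Bounding the ESP approximation factor}
All our instances have the following form.

\begin{example}\label{ex:main}
Fix $n\ge1$, $p\in(0,1]$ and $H>a\ge1$. Independently of the others, each of the $n$ buyers is \emph{active} with probability $p$, and otherwise has value $0$. An active buyer has value $H$ with probability $1/H$, in which case we call her \emph{high}, and otherwise has value $a$.
\end{example}

\begin{lemma}\label{lem:opt}
In Example~\ref{ex:main}, with $n$, $p$ and $a$ fixed,
\begin{align*}
\liminf_{H\to\infty}\OPT\ \ge\ np+(a-1)\bigl(1-(1-p)^n\bigr).
\end{align*}
\end{lemma}

\begin{proof}
Read the bids in a fixed order, and call the first buyer who bids at least $a$ the \emph{holder}. The first later buyer who bids at least $H$ buys the item at price $H$. If there is no such buyer, the holder buys it at price $a$. If there is no holder, it stays unsold. Given the other bids, each buyer either cannot win or faces a take-it-or-leave-it price, which is $H$ if an earlier bid is at least $a$, and $a$ otherwise. So the mechanism is truthful and individually rational, and its expected revenue is at most \OPT.

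Condition on the set of active buyers, and let $N$ be its size. If $N=0$ the revenue is $0$. Otherwise the holder is the first active buyer, and the price is $H$ exactly when one of the other $N-1$ is high. The conditional expected revenue is then
\begin{align*}
a+(H-a)\Bigl(1-\bigl(1-\tfrac1H\bigr)^{N-1}\Bigr)\ \longrightarrow\ a+(N-1)\qquad\text{as }H\to\infty.
\end{align*}
Since $N$ is Binomial$(n,p)$ for every $H$, the expected revenue tends to $\mathbb{E}[N]+(a-1)\Pr[N\ge1]$, which is the stated bound.
\end{proof}

\begin{lemma}\label{lem:esp}
In Example~\ref{ex:main}, an \esp\ auction in which exactly $k$ reserves are at most $a$ has expected revenue at most
\begin{align*}
a\bigl(1-(1-p)^k\bigr)+(n-k)p+\frac{n^2}{H}.
\end{align*}
\end{lemma}

\begin{proof}
Let $L$ be the set of those $k$ buyers. A winner pays at most her value, so only active winners pay anything, and nobody pays more than $H$. A winner outside $L$ must be high. A winner in $L$ pays at most $a$, unless she and another buyer are both high. Hence the revenue is always at most
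\begin{align*}
a\cdot\mathbf{1}\{L\text{ contains an active buyer}\}+H\cdot\#\{\text{high buyers outside }L\}+H\cdot\#\{\text{pairs of high buyers}\}.
\end{align*}
Each buyer is high with probability $p/H$, so the three terms have expectations $a(1-(1-p)^k)$, $(n-k)p$ and $\binom n2p^2/H\le n^2/H$.
\end{proof}

\begin{theorem}[\citealp{MS19}]\label{thm:main}
For a single item and $n$ buyers with i.i.d.\ values from a possibly irregular distribution $\cD$, write $\OPT(n,\cD)$ for the optimal expected revenue and $\ESPREV(n,\cD)$ for that of the best \esp\ auction. Then
\begin{align*}
\inf_{n,\cD}\frac{\ESPREV(n,\cD)}{\OPT(n,\cD)}\ \le\ \frac{4-\ln3}{4-2e^{-2}}\ <\ 0.778.
\end{align*}
\end{theorem}

\begin{proof}
In Example~\ref{ex:main} take $a=3$ and $p=1-e^{-2/n}\le 2/n$. For $0\le k\le n$ and $t=2k/n$,
\begin{align*}
3\bigl(1-(1-p)^k\bigr)+(n-k)p\ \le\ 3-3e^{-t}+2-t\ \le\ 4-\ln3,
\end{align*}
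because $3e^{-t}=e^{\ln3-t}\ge1+\ln3-t$. Thus $\ESPREV\le4-\ln3+n^2/H$ by Lemma~\ref{lem:esp}. Letting $H\to\infty$ and using Lemma~\ref{lem:opt}, we find that for every $n$ the infimum is at most
\begin{align*}
\frac{4-\ln3}{np+2(1-e^{-2})}.
\end{align*}
As $n\to\infty$ we have $np\to2$, which gives the first inequality. For the second, $\ln3>1.0986$ and $e^{-2}<0.13534$ give
\begin{equation*}
4-\ln3\ <\ 2.9014\ <\ 0.778\times3.72932\ <\ 0.778\,(4-2e^{-2}).\qedhere
\end{equation*}
\end{proof}

\subsection{Bounding the ASP approximation factor}
Take $p=1$ and $a=n$ in Example~\ref{ex:main}. Lemma~\ref{lem:opt} gives $\liminf_{H\to\infty}\OPT\ge2n-1$. An anonymous reserve forces $k=0$ or $k=n$ in Lemma~\ref{lem:esp}, and in both cases the expected revenue is at most $n+n^2/H$. Letting $H\to\infty$ shows that, with $n$ i.i.d.\ buyers and no regularity assumption, \asp\ cannot guarantee more than an $n/(2n-1)$ fraction of \OPT. This fraction tends to $\frac12$ as $n\to\infty$.

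\end{document}
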